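\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Exploratory Linear--Quadratic Problem with Multi-dimensional State and Multiplicative Noise:\\ The Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning for continuous-time linear--quadratic control when the volatility depends on both the state and the control. The known regret bounds are of order $N^{3/4}$ in the number $N$ of episodes and require a scalar state; the multi-dimensional case was open. We show that $O(\sqrt N)$ is attainable in every dimension. For nondegenerate noise we determine the local minimax regret at every model, and exactly two cases occur. If no nontrivial linear combination of the rows of the optimal gain is constant in time, the regret is of order $\log N$. Otherwise it is $\sqrt N\exp\{-(\kappa+o(1))\sqrt{\log N}\}$, where $\kappa$ is given by the maximal Lyapunov exponents of a family of linear differential inclusions. One algorithm covers both cases. It explores with a Tsallis policy whose temperature is homogeneous in the state, as Chen and Gu proposed for utility maximization, and it switches this temperature off away from the origin. Finally, in discrete time with state dimension $d$ and horizon $T$, we show that the minimax regret is of order $N^{d/(2d+2)}(\log N)^{-(T-2)/(d+1)}$.
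\end{abstract}

\noindent\emph{Key words: Reinforcement learning; Linear--quadratic control; Multiplicative noise; Minimax regret; Tsallis entropy}

\section{Introduction}

Wonham \cite{wonham} solved the linear--quadratic (LQ) problem with noise in the coefficients by means of a matrix Riccati equation. Chen et al.\ \cite{clz} later showed that a control-dependent volatility can make the problem well-posed without any running control cost, which is the situation in mean--variance portfolio selection. The resulting theory (Yong and Zhou \cite{yz}) gives the optimal feedback gain when the coefficients are known.

When they are unknown, an agent can learn over $N$ episodes, for instance in the reinforcement learning (RL) framework of Wang et al.\ \cite{wzz}. The total excess cost is called the regret. The literature on it falls into two groups. For additive noise, order $\sqrt N$ is attainable (Mania et al.\ \cite{mania}, Szpruch et al.\ \cite{stz}). This order cannot be improved when the optimal policy is uninformative about the model (Simchowitz and Foster \cite{sf}, Cassel et al.\ \cite{cck}, Ziemann and Sandberg \cite{zs}). Basei et al.\ \cite{basei} observed that a time-dependent optimal gain may explore by itself, and obtained nearly logarithmic regret. Liu \cite{liu} located the boundary between the two orders for structured regulators. For multiplicative noise, Gravell et al.\ \cite{gravell} and Xing et al.\ \cite{xing} studied policy gradients and identification in discrete time. In continuous time, Huang et al.\ \cite{hjz} and Huang and Zhou \cite{hz} proved regret $O(N^{3/4})$ up to logarithms, for a scalar state and no running control cost.

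The method of \cite{hjz,hz} needs a time-invariant optimal gain, and \cite{hz} describes the multi-dimensional case as an outstanding open question. To our knowledge no regret bound has been published for it. We prove an $O(\sqrt N)$ bound in all dimensions, with or without control cost. For nondegenerate noise we find the optimal regret near each model. It is either logarithmic or just below $\sqrt N$, so $\sqrt N$ itself is never the right order. Without control cost, the logarithmic case is impossible for a scalar state and generic in higher dimension. In discrete time the dimension enters the exponent of $N$.

Our algorithms know the cost weights, observe the state continuously and estimate the dynamics. Those of \cite{hjz,hz} are model-free actor--critic schemes, and we do not analyse them. Our lower bounds hold for both kinds.

The exploration policy comes from Chen and Gu \cite{cg}. They found that a state-independent temperature can make the exploratory Merton problem ill-posed. They therefore gave the temperature the same degree of homogeneity as the value function, and with Tsallis entropy they obtained a scale-free policy of compact support. We use the fact that such a policy gathers the same information at every scale of the state, while its cost is quadratic in the scale. Exploring when the stakes are low is the idea behind the opportunistic bandits of Wu et al.\ \cite{wgl}. There the stakes are exogenous; here they are controlled, and their lower tail has to be computed. We also borrow random feedback gains from \cite{ftm}, the perturbation in our lower bounds from \cite{sf,zs}, second-moment regression from \cite{xing}, and extremal norms from the theory of linear inclusions \cite{wirth}.

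Section \ref{sec:model} sets up the problem and discusses the temperature. Section \ref{sec:regret} states the regret rates, Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Model Setup}

Let $X_t\in\R^d$ be the state, $u_t\in\R^l$ the control, and $Z_t=(X_t,u_t)$. With independent Brownian motions $W^1,\dots,W^m$, the state follows
\begin{equation}\label{sde}
dX_t=\Theta_0Z_t\,dt+\sum_{j=1}^m\Theta_jZ_t\,dW^j_t,\qquad X_0=x_0\ne0,
\end{equation}
where $\Theta_0=[A\ B]$ and $\Theta_j=[C_j\ D_j]$. A square-integrable adapted control has cost
\[
J^\theta(u)=\E\Big[\int_0^T(X_t^\top QX_t+u_t^\top Ru_t)\,dt+X_T^\top Q_TX_T\Big],
\]
where $Q,R\succeq0$ and $Q_T\succ0$ are known. A \emph{model} is a tuple $\theta=(\Theta_0,\dots,\Theta_m)$ such that
\begin{equation}\label{H}
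R+\sum_jD_j^\top D_j\succ0.
\end{equation}
For $d=1$ and $R=0$, this is the assumption on the noise made in \cite{hjz,hz}. The Riccati equation is
\begin{gather*}
-\dot P=Q+A^\top P+PA+\sum_jC_j^\top PC_j-K^\top GK,\qquad P_T=Q_T,\\
G=R+\sum_jD_j^\top PD_j,\qquad K=-G^{-1}\Big(B^\top P+\sum_jD_j^\top PC_j\Big).
\end{gather*}
It depends on $\theta$ only through $\Theta_0$ and
\[
\Sigma(z)=\sum_{j=1}^m\Theta_jzz^\top\Theta_j^\top .
\]
We add a superscript $\theta$ when needed. Norms $|\cdot|$ are Euclidean or Frobenius, and $V^+$ is the pseudo-inverse of $V$. The letters $c,C$ denote positive constants that do not depend on the number of episodes.

We first record the solution for a known model.

\begin{lemma}\label{lem:classical}
The Riccati equation has a solution on $[0,T]$ with $P,G\succ0$, and $K^\theta_t$ is real-analytic in $(t,\theta)$. The excess cost $r=J^\theta(u)-\min J^\theta$ of a control $u$ is
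\begin{equation}\label{gap}
r=\E\int_0^Tv_t^\top G_tv_t\,dt,\qquad v_t=u_t-K_tX_t.
\end{equation}
If $Z^*=(X^*,KX^*)$ is the optimal trajectory driven by the same noise, then
\begin{equation}\label{couple}
\sup_t\E|X_t-X_t^*|^2+\E\int_0^T|Z_t-Z^*_t|^2dt\le Cr,
\end{equation}
uniformly on compact sets of models.
\end{lemma}
\begin{proof}
See Appendix \ref{app:classical}.
\end{proof}

The agent knows a compact set $\cC$ of models that contains $\theta$. Each episode starts from $x_0$ and has fresh noise.

\begin{definition}
A \emph{learner} chooses the control $u^n$ of episode $n$ as a non-anticipative measurable function of an independent random seed, the earlier state paths and the current state path. For every $\theta\in\cC$, the resulting equations must have a weak solution that is unique in law, with $\E\int_0^T|u^n_t|^2dt<\infty$.
\end{definition}

Let $r_n(\theta)$ be the excess cost of $u^n$. The regret and the minimax regret are
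\[
\Reg_N(\theta)=\sum_{n=1}^Nr_n(\theta),\qquad
\mathfrak R_N(\cC)=\inf_{\text{learners}}\ \sup_{\theta\in\cC}\Reg_N(\theta).
\]
We write $\mathcal B_\rho(\theta)$ for the closed ball of radius $\rho$ about $\theta$.

\begin{definition}
A model is \emph{elliptic} if $\Sigma(z)\succ0$ for all $z\neq0$. It is \emph{blind} if $b^\top K_t$ is constant in $t$ for some $b\in\R^l\setminus\{0\}$, and \emph{self-exploring} otherwise.
\end{definition}

Ellipticity is an open condition, and $\Sigma(z)\succeq c|z|^2I$ on any compact set of elliptic models. Self-exploration means $\int_0^T\dot K_t\dot K_t^\top dt\succ0$, so it is open too. Under a bounded deterministic gain the state solves a linear equation and never vanishes. If the model is elliptic, the state also has a density at each positive time \cite[Theorem 2.3.1]{nualart}.

\subsection{Where Should the Temperature Be Positive?}

This subsection is motivation; the proofs use only the definition of the law $\nu$ below. Write $u=K_tx+|x|\xi$ and draw $\xi$ from a density $\pi$. By \eqref{gap}, adding Tsallis entropy of index $\beta>1$ at temperature $\lambda$ leads us to minimize
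\[
|x|^2\int\xi^\top G_t\xi\,\pi(\xi)\,d\xi-\frac{\lambda}{\beta-1}\int(\pi-\pi^\beta)\,d\xi .
\]
With the homogeneous temperature $\lambda=\gamma|x|^2$ of \cite{cg}, the state drops out. The minimizer is then proportional to $(c-\xi^\top G_t\xi)_+^{1/(\beta-1)}$.

We realize a policy of this form, with the identity in place of the unknown $G_t$, by perturbing the gain. Let $\nu$ be the law on $l\times d$ matrices with density proportional to $(1-|\Xi|^2)_+^{1/2}$. If $\Xi\sim\nu$, then $\xi=\Xi x/|x|$ has the Tsallis density of index $\beta=1+2/(1+l(d-1))$. For $d=l=1$ this is the semicircle law of \cite{cg}.

Compact support prevents over-exploration. For example, let $dX=u\,dW$ and hold a gain $\xi\sim\mathcal N(0,s^2)$ for a time $\tau$. Then $\E X_\tau^2=x_0^2\,\E e^{\xi^2\tau}$, which is infinite once $2s^2\tau\ge1$.

A perturbation started at $x$ costs about $|x|^2$ and yields about one unit of information. If $\Lambda$ units are in hand, the next $n$ episodes lose about $n/\Lambda$, so one more unit is worth $n/\Lambda^2$. This suggests the temperature
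\[
\lambda_n(x)=\gamma|x|^2\,\mathbf 1\{|x|\le\sqrt n/\Lambda\}.
\]

\section{Optimal Regret}\label{sec:regret}

We begin with a bound that needs no ellipticity.

\begin{theorem}\label{thm:general}
For every compact set $\cC$ of models there is a learner such that $\Reg_N(\theta)\le C(\theta)\sqrt N$ for all $\theta\in\cC$ and all $N$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

For elliptic models we can identify the optimal rate.

\subsection{The Case where the Model Is Self-exploring}

\begin{theorem}\label{thm:log}
Let $\theta^\circ$ be elliptic and self-exploring. For every sufficiently small $\rho>0$ there are $c,C>0$ such that
\[
c\log N\le\mathfrak R_N(\mathcal B_\rho(\theta^\circ))\le C\log N,\qquad N\ge2.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

When $d=1$ and $R=0$, the factor $P_t$ cancels from $K_t$, so every model is blind. This is special to a scalar state.

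\begin{proposition}\label{prop:generic}
Let $m\ge d(d+l)$. If $R=0$ and $d\ge2$, or if $R\succ0$, then Lebesgue-almost every model is elliptic and self-exploring.
\end{proposition}
\begin{proof}
See Appendix \ref{app:generic}.
\end{proof}

\subsection{The Case where the Model Is Blind}

Let $\Gamma=(\Gamma_1,\dots,\Gamma_m)$ be $d\times d$ matrices, and put $\Gamma[w]=\sum_jw_j\Gamma_j$. For a measurable path $w$ in the unit ball of $\R^m$, let $\Phi_w(s)$ be the fundamental matrix of $\dot y=\Gamma[w(s)]y$. The function $a(s)=\log\sup_w\|\Phi_w(s)\|_{\rm op}$ is subadditive. Hence we can define
\[
\sigma(\Gamma)=\lim_{s\to\infty}\frac{a(s)}s=\inf_{s>0}\frac{a(s)}s,
\]
the maximal Lyapunov exponent of this differential inclusion. For the noise matrices of $\theta$ and the gain of a second model $\vartheta$, set
\[
\kappa_t(\theta,\vartheta)=\Big(\int_0^t\sigma\big((C_j+D_jK^\vartheta_s)_{j\le m}\big)^2ds\Big)^{1/2},
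\qquad \kappa(\theta)=\kappa_T(\theta,\theta).
\]
These numbers govern how often the state comes close to the origin.

\begin{lemma}\label{lem:ball}
Let $\cC$ be a compact set of elliptic models.
\begin{enumerate}
\item The function $\sigma$ is positive and continuous on the tuples $\Gamma$ for which $\Gamma_1y,\dots,\Gamma_my$ span $\R^d$ whenever $y\neq0$. In particular, $\kappa$ is positive and continuous on $\cC$.
\item Fix $t\in(0,T]$. Under the model $\theta$ and the gain $K^\vartheta$, uniformly in $\theta,\vartheta\in\cC$,
\[
\PP(|X_t|\le e^{-L})\ge\exp\Big\{-(1+o(1))\frac{L^2}{2\kappa_t(\theta,\vartheta)^2}\Big\},\qquad L\to\infty.
\]
\item For each $\theta\in\cC$,
\[
\PP\Big(\min_{t\le T}|X^*_t|\le e^{-L}\Big)\le\exp\Big\{-(1+o(1))\frac{L^2}{2\kappa(\theta)^2}\Big\},\qquad L\to\infty.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:ball}.
\end{proof}

\begin{theorem}\label{thm:blind}
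Let $\theta^\circ$ be elliptic and blind, let $\kappa=\kappa(\theta^\circ)$, and let $\eps>0$. For every sufficiently small $\rho>0$ and all large $N$,
\[
\sqrt N\,e^{-(\kappa+\eps)\sqrt{\log N}}\le\mathfrak R_N(\mathcal B_\rho(\theta^\circ))\le\sqrt N\,e^{-(\kappa-\eps)\sqrt{\log N}}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
Differentiating $\log|y|$ gives $\sigma(\Gamma)^2\le\max_{|y|=1}\sum_j(y^\top\Gamma_jy)^2$, the largest variance rate of $\log|X|$. Equality holds for symmetric $\Gamma_j$. It fails in general, because only the left side is invariant under linear changes of coordinates. Blind models exist in every dimension. For instance, $B=0$ and $\Sigma(z)=|z|^2I$ give $K\equiv0$ and $\kappa=\sqrt T$.
\end{remark}

\subsection{The Case where Time Is Discrete}

Let $T\ge2$ be an integer, and replace \eqref{sde} by
\[
X_{t+1}=\Theta_0Z_t+\sum_{j=1}^m\Theta_jZ_t\,\omega^j_t,\qquad t=0,\dots,T-1,
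\]
with independent standard normal $\omega^j_t$. Time integrals become sums over $0\le t<T$. For elliptic models, backward induction gives optimal gains $K_t$ and matrices $P_t,G_t\succ0$, all analytic in $\theta$. The relations \eqref{gap} and \eqref{couple} still hold, and we keep the definitions of Section \ref{sec:model}.

\begin{theorem}\label{thm:discrete}
Let $\cC$ be a compact set of elliptic models whose interior contains a blind model with $A+BK_{T-1}\ne0$. Then, up to constant factors,
\[
\mathfrak R_N(\cC)\asymp N^{\frac d{2d+2}}(\log N)^{-\frac{T-2}{d+1}}.
\]
The upper bound holds for every compact set of elliptic models.
\end{theorem}
\begin{proof}
See Appendix \ref{app:discrete}.
\end{proof}

An example of such a blind model is $A\ne0$, $B=0$ and $\Sigma(z)=|z|^2I$.

\section{RL Algorithm Design}\label{sec:alg}

We return to continuous time and let $\cC$ be a compact set of elliptic models. Fix $\tau\in(0,T)$ and put $t_*=T-\tau$.

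\subsection{Data Generation}

Split $[t_*,T)$ into $(d+l)^2$ equal cells and draw an independent matrix from $\nu$ on each. Call the resulting step function $\Xi_t$. To \emph{probe} is to add $\Xi_t$ to the current gain on $[t_*,T)$.

The first episode always probes, and this determines $\Sigma$. Indeed, the values of $Z$ at the left endpoints $t_i$ of the cells have a joint density. So the matrices $Z_{t_i}Z_{t_i}^\top$ almost surely span the symmetric matrices. The value $\Sigma(Z_{t_i})$ is the right derivative at $t_i$ of the quadratic variation of $X$.

\subsection{Policy Update}

Put $\zeta=Z/|X|$, which is bounded because all gains in use are bounded. After $n$ episodes define
\[
V_n=\sum_{i\le n}\int_0^T\zeta^i_t(\zeta^i_t)^\top dt,\qquad
Y_n=\sum_{i\le n}\int_0^T\zeta^i_t\,\frac{(dX^i_t)^\top}{|X^i_t|},\qquad
\Lambda_n=1+M_n+\lambda_{\min}(V_n),
\]
where $M_n$ is the number of probes so far. Among the models in $\cC$ with the observed $\Sigma$, let $\hat\theta_n$ be one whose drift matrix is nearest to $(V_n^+Y_n)^\top$. We take measurable selections, and pathwise versions of the integrals.

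\begin{algorithm}[ht]
\caption{Homogeneous exploration near the origin}\label{alg}
\begin{algorithmic}
\REQUIRE $\cC$, $\tau$, any $\hat\theta_0\in\cC$, and $\Lambda_0=1$.
\FOR{$n=1,2,\dots$}
\STATE Use the gain $K^{\hat\theta_{n-1}}$ up to time $t_*$.
\STATE Probe if $n=1$ or $|X^n_{t_*}|\le\sqrt n/\Lambda_{n-1}$. Otherwise keep the gain.
\STATE Compute $V_n$, $Y_n$, $\Lambda_n$ and $\hat\theta_n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is not told $N$, $\kappa$, or whether the model is blind.

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg} has the following properties for $N\ge2$.
\begin{enumerate}
\item Let $\eps>0$. If $\tau$ is small enough, then uniformly in $\theta\in\cC$,
\[
\Reg_N(\theta)\le C\sqrt N\,e^{-(\kappa(\theta)-\eps)\sqrt{\log N}}.
\]
\item For every $\tau$, we have $\Reg_N(\theta)\le C\log N$, uniformly on each compact set of self-exploring models in $\cC$.
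\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the optimal regret of LQ learning with elliptic multiplicative noise in every dimension. In continuous time it is logarithmic when the optimal gain varies in every control direction. Otherwise it is set by the probability that the optimal state approaches the origin, where homogeneous Tsallis exploration is cheap. In discrete time this probability is polynomial in the radius, which produces the exponent $d/(2d+2)$.

Two questions remain. For degenerate noise we have only the upper bound of Theorem \ref{thm:general}, with a model-dependent constant. We also do not know whether a model-free actor--critic scheme can attain our rates.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:classical}}\label{app:classical}

Suppose the equation has a solution on $[t,T]$ with $G\succ0$. Completing squares gives \eqref{gap} on that interval and shows that $x^\top P_tx$ is the optimal cost from $(t,x)$. The control $u=0$ bounds $P_t$ from above.

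By \eqref{H} there is $\alpha\ge0$ such that
\[
\alpha|x|^2+2x^\top\Theta_0z+\tr\Sigma(z)+u^\top Ru\ge0\quad\text{for all }z=(x,u).
\]
Let $c=\min\{1,\lambda_{\min}(Q_T)\}$. It\^o's formula for $ce^{-\alpha(T-s)}|X_s|^2$ then gives $P_t\succeq ce^{-\alpha T}I$. Hence $G$ stays uniformly positive, and the solution extends to $[0,T]$. It is analytic because the equation is.

The difference $X-X^*$ starts at zero and solves the optimal closed-loop equation with forcing $Bv\,dt+\sum_jD_jv\,dW^j$. Gronwall's inequality and \eqref{gap} give \eqref{couple}. \qed

\subsection{Proof of Proposition \ref{prop:generic}}\label{app:generic}

For almost every tuple, $\Theta_1,\dots,\Theta_m$ span all $d\times(d+l)$ matrices, which implies ellipticity. The set of models is open and connected, since \eqref{H} fails at most on an algebraic set of codimension $md-l+1\ge2$. The function $\det\int_0^T\dot K\dot K^\top dt$ is analytic on this set. So it suffices to exhibit one self-exploring model.

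After a linear change of the control, $R=\varrho I$ with $\varrho\in\{0,1\}$. Take $B=0$ and
\[
\Sigma(z)=\Big(|z|^2+2\eps x_1\sum_iu_i\Big)I+\Big(\sum_i\eps_iu_i^2\Big)\mathsf S,
\]
where $\eps,\eps_1,\dots,\eps_l$ are small, positive and distinct, and $\mathsf S$ is symmetric. This $\Sigma$ comes from a model. Indeed, $\Sigma$ is a linear function of $\sum_j\mathrm{vec}\,\Theta_j(\mathrm{vec}\,\Theta_j)^\top$. That linear map is onto the symmetric-matrix-valued quadratic forms, and it sends the identity to $|z|^2I$.

With $p=\tr P_t$, the first column of $K_t$ has entries
\[
-\frac{\eps p}{\varrho+p+\eps_i\tr(P_t\mathsf S)},\qquad i=1,\dots,l.
\]
If $\varrho=0$, take $\mathsf S=\mathrm{diag}(1,0,\dots,0)$ and $y_t=(P_t)_{11}/p$; the entries are $-\eps/(1+\eps_iy_t)$. If $\varrho=1$, take $\mathsf S=I$ and $y_t=1/p$; they are $-\eps/(1+\eps_i+y_t)$. In both cases they are rational functions of $y_t$ with distinct poles. So no nontrivial combination of them is constant unless $y_t$ is constant.

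Finally, $\dot P_T$ equals $-(A^\top Q_T+Q_TA)$ plus terms free of $A$. It can therefore be any symmetric matrix, and we choose $A$ so that $\dot y_T\ne0$. When $\varrho=0$ this uses $d\ge2$. \qed

\subsection{Proof of Lemma \ref{lem:ball}}\label{app:ball}

\emph{Part 1.} Work on a compact set of spanning tuples. At each $y\neq0$, every velocity of norm at most $c|y|$ has the form $\Gamma[w]y$ with $|w|\le1$. Radial motion gives $\sigma\ge c$. Motion along great circles gives a time $s_0$ in which any unit vector can be steered to any other, up to sign.

Alternating such moves with nearly optimal paths of duration $s$, we obtain
\[
\frac{a(s)}{s+s_0}\le\sigma(\Gamma)\le\frac{a(s)}s .
\]
For fixed $s$, the quantity $a(s)$ is continuous in $\Gamma$, and $a(s)\le Cs$. So $\sigma$ is a uniform limit of continuous functions. The tuples $(C_j+D_jK_t^\vartheta)_j$ are spanning by ellipticity, and they form a compact set.

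\emph{Part 2.} The inverse of $\Phi_w(s)$ is $\Phi_{\tilde w}(s)$, where $\tilde w(\cdot)=-w(s-\cdot)$. Hence from every unit vector there is a path $w$ of duration $\bar s=s+s_0$ that ends at norm at most $2e^{-\sigma(\Gamma)s}$.

Fix $\eps>0$. Choose $s$ so large that $\sigma s-\log3\ge(1-\eps)\sigma\bar s$ for all the tuples concerned. Let $\Gamma(\cdot)$ be the closed-loop noise tuple and let $\mu$ be large. Define
\[
t_0=0,\qquad \sigma_i=\sigma(\Gamma(t_i)),\qquad h_i=\frac{\bar s}{\mu\sigma_i},\qquad t_{i+1}=t_i+h_i.
\]
Condition on $X_{t_i}$, and take the path $w$ above for $\Gamma(t_i)$ and the direction of $X_{t_i}$. On $[t_i,t_{i+1}]$, add to $W$ the drift $(\bar s/h_i)\,w(\bar s(\cdot-t_i)/h_i)$. This shift has Cameron--Martin norm at most $\mu\sigma_i\sqrt{h_i}$.

Rescale time to $[0,\bar s]$. The shifted process $X/|X_{t_i}|$ then solves $\dot y=\Gamma(t_i)[w]y$, up to drift coefficients $O(h_i)$ and noise coefficients $O(\sqrt{h_i})$. By Gronwall's inequality it is within $O(\sqrt{h_i})$ of $y$ in $L^2$, uniformly. So for large $\mu$ the event
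\[
|X_{t_{i+1}}|\le3e^{-\sigma_is}|X_{t_i}|
\]
has probability at least $1/2$ after the shift.

By the Neyman--Pearson lemma, its probability before the shift is at least $\Psi(\mu\sigma_i\sqrt{h_i})$, where $\Psi$ is the standard normal tail. Since $\mu\sigma_i\sqrt{h_i}\to\infty$, this is at least $\exp\{-(1+\eps)\mu^2\sigma_i^2h_i/2\}$. On the event, $\log|X|$ falls by at least $(1-\eps)\mu\sigma_i^2h_i$.

Apply the Markov property to all complete steps before $t$. The Riemann sum $\sum_i\sigma_i^2h_i$ tends to $\kappa_t^2$ uniformly. On the last incomplete step, $|X|$ at most doubles with probability at least $1/2$. For large $\mu$ we conclude that
\[
\PP\big(|X_t|\le e^{-(1-2\eps)\mu\kappa_t^2}\big)\ge e^{-(1+2\eps)\mu^2\kappa_t^2/2}.
\]
Set $L=(1-2\eps)\mu\kappa_t^2$. Since $\eps$ is arbitrary, Part 2 follows.

\emph{Part 3.} Fix $\Gamma$ and $\eps>0$, and define the norm
\[
\|y\|_*=\sup_{s\ge0,\,w}e^{-(\sigma+\eps)s}|\Phi_w(s)y|.
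\]
For constant $w$ with $|w|\le1$ it satisfies $\|e^{s\Gamma[w]}y\|_*\le e^{(\sigma+\eps)s}\|y\|_*$. So $f_0=\log\|\cdot\|_*$ is locally Lipschitz away from zero, and almost everywhere
\[
|\nabla f_0(y)|\le C/|y|,\qquad \nabla f_0(y)\cdot\Gamma[w]y\le\sigma+\eps.
\]
Let $\chi$ be a smooth probability density supported in a small ball about zero, and put $f(y)=\int f_0(y+|y|\xi)\chi(\xi)\,d\xi$. Then $f$ is smooth away from zero and $f-\log|\cdot|$ is homogeneous of degree zero. If the ball is small enough, $\nabla f(y)\cdot\Gamma[w]y\le\sigma+2\eps$. Maximizing over $w$ gives
\[
\sum_j(\nabla f(y)\cdot\Gamma_jy)^2\le(\sigma(\Gamma)+2\eps)^2 .
\]
By Part 1, the same $f$ satisfies this bound at nearby tuples, with $3\eps$ in place of $2\eps$.

Now let $\Gamma(t)$ be the optimal closed-loop noise tuple. Partition $[0,T]$ into finitely many intervals, each served by one such $f$. On each interval $f(X_t^*)$ has bounded drift, by homogeneity. Therefore $\log|X^*_t|$ stays within a deterministic constant of a continuous martingale $U$ with
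\[
U_0=0,\qquad \langle U\rangle_T\le q:=\int_0^T(\sigma(\Gamma(t))+3\eps)^2dt.
\]
The exponential martingale inequality bounds the probability in question by $\exp\{-(L-C)^2/(2q)\}$ for $L\ge C$. Let $L\to\infty$ and then $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Let $e_n$ be the distance between the drift matrices of $\hat\theta_n$ and $\theta$; it is bounded. For $n\ge1$ the two models have the same $\Sigma$, so $\sup_t|K_t^{\hat\theta_n}-K^\theta_t|\le Ce_n$. Let $I_n$ indicate a probe in episode $n$.

\emph{Step 1: the cost of probing.} All gains are bounded, so \eqref{gap} gives
\[
r_n\le C\,\E\big[e_{n-1}^2+I_n|X^n_{t_*}|^2\big],\qquad n\ge2.
\]
The sequence $\Lambda_n$ is nondecreasing and grows by at least one at each probe. Thus
\[
\sum_{n=2}^NI_n|X^n_{t_*}|^2\le\sum_{n=1}^N\frac{nI_n}{\Lambda_{n-1}^2}
=\sum_{i=1}^N\sum_{n=i}^N\frac{I_n}{\Lambda_{n-1}^2}
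\le\sum_{i=1}^N\sum_{j\ge0}\frac1{(\Lambda_{i-1}+j)^2}\le\sum_{i=1}^N\frac2{\Lambda_{i-1}}.
\]
It follows that
\begin{equation}\label{decomp}
\Reg_N\le C+C\sum_{n=1}^N\E\big[e_n^2+\Lambda_n^{-1}\big].
\end{equation}

\emph{Step 2: each probe is informative.} Given the history up to the start of a probe,
\begin{equation}\label{probeinfo}
\E\int_{t_*}^T\zeta_t\zeta_t^\top dt\succeq cI.
\end{equation}
By homogeneity, the left side depends only on $\theta$, the current estimate and the direction of $X_{t_*}$. It is continuous in these, so by compactness it suffices to show that it is nonsingular.

Suppose $(a,b)$ lies in its kernel. Given the matrix $\Xi$ of the first cell, $X_t$ has a density at times inside that cell. Hence $a^\top+b^\top(\hat K_t+\Xi)=0$ for almost every $(t,\Xi)$, where $\hat K$ is the current gain. This forces $b=0$ and $a=0$.

Let $k\ge3$. If $\Lambda_n\ge k$, then $\lambda_{\min}(V_n)\ge k/3$ or $M_n\ge k/3$. Apply Azuma's inequality entrywise to the centred contributions of the first $\lceil k/3\rceil$ probes, counting a probe that never occurs as zero. With \eqref{probeinfo}, this gives
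\begin{equation}\label{eig}
\PP\big(\Lambda_n\ge k,\ \lambda_{\min}(V_n)<ck\big)\le Ce^{-ck}.
\end{equation}

\emph{Step 3: the estimation error.} We have $Y_n=V_n\Theta_0^\top+S_n$, where $S_n$ is the sum over episodes of $\int\zeta\,(\sum_j\Theta_j\zeta\,dW^j)^\top$. When $V_n$ is invertible, $e_n\le2|V_n^{-1}S_n|$.

Since $\zeta$ is bounded, there is $\bar C$ such that each column $S$ of $S_n$ satisfies $\E\exp(y^\top S-\bar Cy^\top V_ny/2)\le1$ for all $y$. Following the method of mixtures \cite{aps}, integrate over $y\sim\mathcal N(0,(\bar C\mu)^{-1}I)$:
\[
\E\Big[\det(I+V_n/\mu)^{-1/2}\exp\Big\{\frac{S^\top(V_n+\mu I)^{-1}S}{2\bar C}\Big\}\Big]\le1.
\]
Here $V_n\preceq CnI$. If $\lambda_{\min}(V_n)\ge\mu$, then $V_n^{-2}\preceq(2/\mu)(V_n+\mu I)^{-1}$. Take $\mu=ck$ and use Markov's inequality and \eqref{eig}. For $q\ge0$ we get
\begin{equation}\label{tail}
\PP\Big(\Lambda_n\ge k,\ e_n^2>C\,\frac{\log(2+n/k)+q}k\Big)\le C(e^{-ck}+e^{-q}).
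\end{equation}
As $e_n$ is bounded, integration gives
\begin{equation}\label{mean}
\E\big[e_n^2+\Lambda_n^{-1}\big]\le C\,\frac{\log(2+n/k)}k+C\,\PP(\Lambda_n<k).
\end{equation}

\emph{Step 4: consistency.} Let $\delta>0$ and $k=\sqrt{n/2}/\delta$. If $\Lambda_n<k$, every episode $i\in(n/2,n]$ with $|X^i_{t_*}|\le\delta$ probes. Therefore
\begin{equation}\label{count}
\{\Lambda_n<k\}\subset\big\{\#\{i\in(n/2,n]:|X^i_{t_*}|\le\delta\}<k\big\}.
\end{equation}
Take a constant $\delta$ so large that each event $|X^i_{t_*}|\le\delta$ has conditional probability at least $1/2$. Then $\PP(\Lambda_n<c\sqrt n)\le Ce^{-cn}$. Apply \eqref{tail} with $q=3\log n$ and take a union bound. For every fixed $\eta>0$,
\begin{equation}\label{cons}
\PP\big(e_{i-1}>\eta\text{ for some }i\in(n/2,n]\big)=O(n^{-2}).
\end{equation}

\emph{Step 5: the first assertion.} We may assume $\eps<\min_\cC\kappa$. By Lemma \ref{lem:ball}(1), for small $\tau$ and $\eta$, the bound $e_{i-1}\le\eta$ implies $\kappa_{t_*}(\theta,\hat\theta_{i-1})\ge\kappa(\theta)-\eps/4$. Put
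\[
\delta_n=\exp\{-(\kappa(\theta)-\eps/2)\sqrt{\log n}\},\qquad k=\sqrt{n/2}/\delta_n=n^{1/2+o(1)}.
\]
By Lemma \ref{lem:ball}(2), there is $\eps'>0$, independent of $\theta$, with the following property for large $n$. Whenever $e_{i-1}\le\eta$, the event $|X^i_{t_*}|\le\delta_n$ has conditional probability at least $n^{-1/2+\eps'}$.

Count the episodes $i\in(n/2,n]$ in which this event occurs or $e_{i-1}>\eta$. The count stochastically dominates a binomial variable with mean at least $n^{1/2+\eps'}/2$. Chernoff's bound, \eqref{count} and \eqref{cons} give $\PP(\Lambda_n<k)=O(n^{-2})$. By \eqref{decomp} and \eqref{mean},
\[
\Reg_N\le C+C\sum_{n=2}^N\frac{\delta_n\log n}{\sqrt n}\le C\delta_N\sqrt N\log N .
\]
The remaining $\eps/2$ absorbs the logarithm.

\emph{Step 6: the second assertion.} Let $\theta$ be self-exploring. Under the optimal gain, a vector $(a,b)$ in the kernel of $\E\int_0^{t_*}\zeta\zeta^\top dt$ satisfies $a^\top+b^\top K_t=0$ on $[0,t_*]$, because $X_t$ has a density. By analyticity this holds on $[0,T]$, so $(a,b)=0$.

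By continuity, for small $\eta$, the conditional mean of $\int_0^{t_*}\zeta\zeta^\top dt$ in episode $i$ is at least $cI$ whenever $e_{i-1}\le\eta$. This is uniform on compact sets of self-exploring models. Azuma's inequality and \eqref{cons} give $\PP(\Lambda_n<cn)=O(n^{-2})$. Now \eqref{mean} with $k=cn$, and \eqref{decomp}, give $\Reg_N\le C\log N$. \qed

\subsection{Proofs of Theorems \ref{thm:log} and \ref{thm:blind}}\label{app:lower}

The upper bounds follow from Theorem \ref{thm:alg} and the continuity of $\kappa$. For the lower bounds, fix a learner, a vector $a\in\R^d$, and nonzero vectors $b\in\R^l$ and $g\in\R^d$. Let $\theta_s$ be $\theta^\circ$ with its drift matrix replaced by $\Theta_0+s\Delta$, where $\Delta=g\,(a^\top,b^\top)$. Write $K^s$ and $r_n(s)$ for its gain and excess costs. Let $\PP^n_s$ be the law of the seed and the first $n$ state paths.

By ellipticity, the drift $\Delta z$ is produced by shifting $W$ at a rate of norm $((\Delta z)^\top\Sigma(z)^{-1}\Delta z)^{1/2}\le C|\Delta z|/|z|$, taken as zero at $z=0$. This rate is bounded. Girsanov's theorem and uniqueness in law give
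\begin{equation}\label{kl}
\mathrm{KL}(\PP^n_s\,\|\,\PP^n_{s'})\le C|s-s'|^2\sum_{i\le n}\E_s\int_0^T\frac{|\Delta Z^i_t|^2}{|Z^i_t|^2}\,dt.
\end{equation}

\begin{lemma}\label{lem:two}
There are $s_0,c_0,c_1>0$, independent of $n$ and of the learner, with the following property. If $|s|,|s'|\le s_0$ and $\mathrm{KL}(\PP^n_s\|\PP^n_{s'})\le c_0$, then
\[
r_n(s)+r_n(s')\ge c_1|s-s'|^2.
\]
\end{lemma}
\begin{proof}
Since $P_T=Q_T$, we have $\partial_sK^s_T=-G_T^{-1}bg^\top Q_T\ne0$. Under $\theta^\circ$ the state $X^*_T$ has a density, so its support contains a point $y$ with $(\partial_sK^s_T)y\ne0$. By continuity there are $\eta,p,s_0>0$ and $t_0<T$ such that, for $t\in[t_0,T]$ and $|s|,|s'|\le s_0$,
\[
\PP_s(|X^*_t-y|<\eta)\ge3p,\qquad |(K^s_t-K^{s'}_t)x|\ge c|s-s'|\ \text{ if }|x-y|\le2\eta.
\]
Shrink $s_0$ so that these models lie in the ball under consideration.

If $r_n(s)$ exceeds a small fixed constant, the claim is immediate. Otherwise \eqref{couple} gives $\PP_s(|X^n_t-y|\le2\eta)\ge2p$. For $c_0=2p^2$, Pinsker's inequality shows that $\PP^n_s\wedge\PP^n_{s'}$ gives this event mass at least $p$. On the event,
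\[
|u^n_t-K^s_tX^n_t|^2+|u^n_t-K^{s'}_tX^n_t|^2\ge c^2|s-s'|^2/2 .
\]
Integrate over $t\in[t_0,T]$ and use \eqref{gap}.
\end{proof}

\emph{The logarithmic bound.} By \eqref{kl}, the divergence is at most $Cn|s-s'|^2$. So Lemma \ref{lem:two} applies to $s\in[-s_0,0]$ and $s'=s+c/\sqrt n$, for small $c$. Integrating over $s$ gives $\int_{-s_0}^{s_0}r_n(s)\,ds\ge c/n$. Summing over $n$ gives $\sup_{|s|\le s_0}\Reg_N(\theta_s)\ge c\log N$.

\emph{The bound at a blind model.} Choose $a,b$ with $a^\top+b^\top K^0_t\equiv0$. Then $\Delta Z_t=gb^\top v_t$, where $v_t=u_t-K^0_tX_t$. For $\delta\in(0,1]$,
\[
\frac{|\Delta Z_t|^2}{|Z_t|^2}\le C\Big(\mathbf 1\{|X_t|\le\delta\}+\frac{|v_t|^2}{\delta^2}\Big).
\]
Let $F(\delta)=\sup_t\PP_0(|X^*_t|\le\delta)$. A learner may steer towards the origin, but \eqref{couple} limits the effect:
\[
\PP_0(|X^i_t|\le\delta)\le F(2\delta)+Cr_i(0)/\delta^2.
\]
Hence \eqref{kl} and \eqref{gap} give, for all $n\le N$,
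\[
\mathrm{KL}(\PP^n_0\|\PP^n_s)\le Cs^2\big(NF(2\delta)+\Reg_N(\theta^\circ)/\delta^2\big).
\]
Suppose that $F(2\delta)\le1/(\delta\sqrt N)$. If $\Reg_N(\theta^\circ)\le\delta\sqrt N$, the divergence is at most $Cs^2\sqrt N/\delta$. Then Lemma \ref{lem:two} applies to every episode with $s^2=c\delta/\sqrt N$. In either case we have shown that
\begin{equation}\label{lower}
F(2\delta)\le\frac1{\delta\sqrt N}\quad\Longrightarrow\quad
\sup_{|s|\le s_0}\Reg_N(\theta_s)\ge c\,\delta\sqrt N .
\end{equation}
Take $\delta=\exp\{-(\kappa+\eps/2)\sqrt{\log N}\}$. Lemma \ref{lem:ball}(3) gives $F(2\delta)\le N^{-1/2}$ for large $N$, and the lower bound follows. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

Regard symmetric matrices as Euclidean vectors. Define a linear map $\cM^\theta$ by
\[
\cM^\theta(zz^\top)=
\begin{cases}
\Theta_0zx^\top+xz^\top\Theta_0^\top+\Sigma(z)&\text{in continuous time},\\
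\Theta_0zz^\top\Theta_0^\top+\Sigma(z)&\text{in discrete time}.
\end{cases}
\]
The next two lemmas are also used in Appendix \ref{app:discrete}.

\begin{lemma}\label{lem:ce}
Let $\theta,\vartheta\in\cC$. Suppose that under the model $\theta$, and under each of the gains $K^\theta$ and $K^\vartheta$, the matrix $Z_tZ_t^\top$ lies almost everywhere in a subspace $\mathcal Z$. Let $e$ be the norm of $\cM^\theta-\cM^\vartheta$ on $\mathcal Z$. Then the excess cost $r$ of $K^\vartheta$ under $\theta$ is at most $Ce^2$.
\end{lemma}
\begin{proof}
Apply It\^o's formula to $X^\top P^\vartheta X$ under $\theta$. With $\hat v=u-K^\vartheta X$,
\[
J^\theta(u)=x_0^\top P^\vartheta_0x_0+\E\int_0^T\Big(\hat v^\top G^\vartheta\hat v+\tr\big[P^\vartheta(\cM^\theta-\cM^\vartheta)(ZZ^\top)\big]\Big)dt .
\]
In discrete time the same identity follows by telescoping, with $P^\vartheta_{t+1}$ in the trace. Subtract the identity for $K^\theta$ from the one for $K^\vartheta$. By \eqref{couple},
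\[
r\le Ce\,\E\int_0^T|ZZ^\top-Z^*(Z^*)^\top|\,dt\le Ce\sqrt r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:batch}
Let $(V_i,S_i)$ be finitely many independent copies of a pair of matrices with $0\preceq V_i\preceq\bar CI$, $\E S_i=0$ and $\E S_iS_i^\top\preceq\bar C\,\E V_i$. Let $V$ and $S$ be their sums, and let $\mu$ be the least positive eigenvalue of $\bar V=\E V$. There is an event $\Omega_0$ on which $V$ and $\bar V$ have the same range, and
\[
\PP(\Omega_0^c)+\E\big[|V^+S|^2\mathbf 1_{\Omega_0}\big]\le C/\mu.
\]
The constant depends only on $\bar C$ and the dimensions.
\end{lemma}
\begin{proof}
Almost surely the ranges of $V_i$ and $S_i$ lie in the range of $\bar V$, so we restrict to it. The matrices $\tilde V_i=\bar V^{-1/2}V_i\bar V^{-1/2}$ satisfy $|\tilde V_i|^2\le(\bar C/\mu)\tr\tilde V_i$. Hence $\E|\sum_i\tilde V_i-I|^2\le C/\mu$, and $\Omega_0=\{V\succeq\bar V/2\}$ has the required probability. On $\Omega_0$,
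\[
|V^{-1}S|^2\le(4/\mu)\tr(S^\top\bar V^{-1}S),
\]
and the trace has bounded mean.
\end{proof}

Divide the episodes into epochs of lengths $n=4,8,16,\dots$. In each of the first $\lceil\sqrt n\rceil$ episodes of an epoch, use an independent random gain. To construct it, draw an integer $k\ge1$ with probability $2^{-k}$, split $[0,T)$ into $k$ equal cells, and draw the gain from $\nu$ independently on each cell.

Put $\phi=\zeta\zeta^\top$, viewed as a vector. Then
\[
|X|^{-2}d(XX^\top)=\cM^\theta\phi\,dt+dU,
\]
where $U$ is a martingale with bounded coefficients. Let $V_i=\int\phi\phi^\top dt$ and $S_i=\int\phi\,dU^\top$. The learner observes $V$ and $Y=V(\cM^\theta)^\top+S$. With $\Pi=V^+V$, it chooses $\vartheta\in\cC$ to minimize $|\Pi(\cM^\vartheta)^\top-V^+Y|$. This gives
\begin{equation}\label{fit}
|(\cM^\vartheta-\cM^\theta)\Pi|\le2|V^+S| .
\end{equation}
It uses the gain $K^\vartheta$ for the rest of the epoch.

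Let $\mathcal Z$ be the range of $\E V_1$, and let $q\perp\mathcal Z$. For each $k$, the quantity $\E\int_0^T\langle q,ZZ^\top\rangle^2dt$ vanishes for $\nu^{\otimes k}$-almost every value of the step gain. It is analytic in these values, because the fourth moments of $X$ solve a linear differential equation whose coefficients are polynomial in the gain. So it vanishes for all step gains on uniform grids, and by approximation for all continuous gains. Thus $\mathcal Z$ satisfies the hypothesis of Lemma \ref{lem:ce}.

Lemma \ref{lem:batch} applies with $\mu\ge c(\theta)\sqrt n$. Every episode has bounded excess cost. By \eqref{fit} and Lemma \ref{lem:ce}, the regret of the epoch is at most $C(\theta)\sqrt n$. Summing over epochs completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:discrete}}\label{app:discrete}

\emph{Small balls.} Use a gain $K^\vartheta$ with $\vartheta\in\cC$. Given the past, $\xi=X_{t+1}/|X_t|$ is Gaussian with bounded mean and covariance between $cI$ and $CI$. Let $\mathrm{unif}$ be the uniform law on the unit sphere. For $s>0$ and a Borel subset $E$ of the sphere,
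\begin{equation}\label{gauss}
\PP(|\xi|\le s)\le C(s\wedge1)^d,\qquad
\PP(|\xi|\le s,\ \xi/|\xi|\in E)\ge c(s\wedge1)^d\,\mathrm{unif}(E).
\end{equation}
Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. By \eqref{gauss}, $|\xi|^d$ stochastically dominates $cU_1$. It is also dominated by a variable that equals $U_1$ with probability $c$ and is infinite otherwise. Recall that
\[
\PP(U_1\cdots U_t\le y)=y\sum_{i<t}\frac{\log^i(1/y)}{i!},\qquad 0<y<1.
\]
It follows that $\PP(|X_t|\le\delta)\asymp\delta^d\log^{t-1}(1/\delta)$ for $1\le t<T$ and small $\delta$, uniformly in $\theta,\vartheta\in\cC$. Put
\[
\delta_n=n^{-\frac1{2d+2}}(\log n)^{-\frac{T-2}{d+1}},\qquad\text{so that}\qquad
\PP(|X_{T-1}|\le\delta_n)\asymp\frac1{\delta_n\sqrt n}.
\]
The rate in the theorem is $\delta_N\sqrt N$.

\emph{Lower bound.} Use the perturbation of Appendix \ref{app:lower} at the blind model. The last gain $K=K_{T-1}$ solves
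\[
RK+B^\top Q_T(A+BK)+\sum_jD_j^\top Q_T(C_j+D_jK)=0.
\]
Since $a^\top+b^\top K=0$, differentiation at $s=0$ gives
\[
\partial_sK=-G_{T-1}^{-1}bg^\top Q_T(A+BK).
\]
This is nonzero for a suitable $g$. The state $X^*_{T-1}$ has a density, so the proof of Lemma \ref{lem:two} applies with the single time $T-1$ in place of $[t_0,T]$. The bound \eqref{kl} follows from the chain rule and the divergence between Gaussians of equal covariance. Hence \eqref{lower} holds, with the supremum in $F$ taken over $t<T$. Apply it with $\delta=c\delta_N$ for small $c$.

\emph{Upper bound.} Use epochs of lengths $n=4,8,16,\dots$. In each epoch use the gain of the estimate from the previous one, starting from any model in $\cC$. At time $T-1$, add an independent $\Xi\sim\nu$ to the gain if $|X_{T-1}|\le\delta_n$. Let $I$ indicate this event.

With $\phi=\zeta_{T-1}\zeta_{T-1}^\top$ viewed as a vector, write
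\[
X_TX_T^\top/|X_{T-1}|^2=\cM^\theta\phi+U.
\]
The noise $U$ is conditionally centred with bounded variance. Put $V_i=I\phi\phi^\top$ and $S_i=I\phi U^\top$, and form the next estimate as in \eqref{fit}. Given the earlier epochs, these pairs are independent and identically distributed.

By \eqref{gauss}, given $I=1$ the direction of $X_{T-1}$ has a density bounded below on the sphere. The vector $\Xi X_{T-1}/|X_{T-1}|$ is independent of it, and has a fixed density that is positive on the open unit ball. A nonzero quadratic form in $z$ cannot vanish on the open cone generated by the resulting values of $\zeta$. By compactness of the set of gains, $\E[\phi\phi^\top\mid I=1]$ is therefore at least $c$ times the identity.

So Lemma \ref{lem:batch} applies with $\bar V$ invertible and $\mu\ge c\sqrt n/\delta_n$. By Lemma \ref{lem:ce}, the new gain contributes at most $Cn/\mu\le C\delta_n\sqrt n$ to the regret of the next epoch. A probe changes only the last control. By \eqref{gap}, probes at most double this contribution and add
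\[
Cn\,\PP(I=1)\,\delta_n^2\le C\delta_n\sqrt n
\]
in an epoch of length $n$. Summing over epochs gives $\Reg_N\le C\delta_N\sqrt N$, uniformly on $\cC$. \qed

\begin{thebibliography}{99}
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, Improved algorithms for linear stochastic bandits, \emph{Advances in Neural Information Processing Systems} 24 (2011).
\bibitem{basei} M. Basei, X. Guo, A. Hu, and Y. Zhang, Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon, \emph{Journal of Machine Learning Research} 23 (2022).
\bibitem{cck} A. Cassel, A. Cohen, and T. Koren, Logarithmic regret for learning linear quadratic regulators efficiently, \emph{International Conference on Machine Learning} (2020).
\bibitem{clz} S. Chen, X. Li, and X.Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, \emph{SIAM Journal on Control and Optimization} 36 (1998).
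\bibitem{cg} Z. Chen and J.-W. Gu, Exploratory utility maximization problem with Tsallis entropy, \emph{arXiv:2502.01269} (2025).
\bibitem{ftm} M.K.S. Faradonbeh, A. Tewari, and G. Michailidis, Finite-time adaptive stabilization of linear systems, \emph{IEEE Transactions on Automatic Control} 64 (2019).
\bibitem{gravell} B. Gravell, P. Mohajerin Esfahani, and T. Summers, Learning optimal controllers for linear systems with multiplicative noise via policy gradient, \emph{IEEE Transactions on Automatic Control} 66 (2021).
\bibitem{hjz} Y. Huang, Y. Jia, and X.Y. Zhou, Sublinear regret for a class of continuous-time linear--quadratic reinforcement learning problems, \emph{SIAM Journal on Control and Optimization} (2025), arXiv:2407.17226.
\bibitem{hz} Y. Huang and X.Y. Zhou, Data-driven exploration for a class of continuous-time indefinite linear--quadratic reinforcement learning problems, \emph{IEEE Transactions on Automatic Control} (2026), arXiv:2507.00358.
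\bibitem{liu} Z. Liu, Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR, \emph{arXiv:2609.37063} (2026).
\bibitem{mania} H. Mania, S. Tu, and B. Recht, Certainty equivalence is efficient for linear quadratic control, \emph{Advances in Neural Information Processing Systems} 32 (2019).
\bibitem{nualart} D. Nualart, The Malliavin calculus and related topics, 2nd ed., \emph{Springer} (2006).
\bibitem{sf} M. Simchowitz and D.J. Foster, Naive exploration is optimal for online LQR, \emph{International Conference on Machine Learning} (2020).
\bibitem{stz} L. Szpruch, T. Treetanthiploet, and Y. Zhang, Optimal scheduling of entropy regularizer for continuous-time linear-quadratic reinforcement learning, \emph{SIAM Journal on Control and Optimization} 62 (2024).
\bibitem{wzz} H. Wang, T. Zariphopoulou, and X.Y. Zhou, Reinforcement learning in continuous time and space: A stochastic control approach, \emph{Journal of Machine Learning Research} 21 (2020).
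\bibitem{wirth} F. Wirth, The generalized spectral radius and extremal norms, \emph{Linear Algebra and its Applications} 342 (2002).
\bibitem{wonham} W.M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM Journal on Control} 6 (1968).
\bibitem{wgl} H. Wu, X. Guo, and X. Liu, Adaptive exploration-exploitation tradeoff for opportunistic bandits, \emph{International Conference on Machine Learning} (2018).
\bibitem{xing} Y. Xing, B. Gravell, X. He, K.H. Johansson, and T. Summers, Identification of linear systems with multiplicative noise from multiple trajectory data, \emph{Automatica} 144 (2022).
\bibitem{yz} J. Yong and X.Y. Zhou, Stochastic controls: Hamiltonian systems and HJB equations, \emph{Springer} (1999).
\bibitem{zs} I. Ziemann and H. Sandberg, Regret lower bounds for learning linear quadratic Gaussian systems, \emph{IEEE Transactions on Automatic Control} 70 (2025).
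\end{thebibliography}
\end{document}
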